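# Writing and erasing a record: A short proof of the second law with backward transfer entropy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For two discrete-time stochastic systems with delayed coupling and conditionally independent updates, Ito's generalized second law bounds the entropy reduction in one system and its bath by the difference between forward and backward sums of transfer entropy. We give a short proof for every delay and every initial distribution. The states of a trajectory are written into a record one at a time and then erased, and we follow a single conditional entropy throughout. There are four kinds of move, and each contributes one term of the law. The proof uses only the chain rule and Gibbs' inequality, with no auxiliary path distribution and no backward Markov property. It covers finite state spaces, and also countable state spaces and densities when the terms of the law are finite.

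## Introduction

A system that is observed and steered by another can lower the entropy of itself and its heat bath. The reduction is limited by the information that leaves the system, as measured by the transfer entropy (TE) [1] or the directed information [2]. Bounds of this type are known for repeated feedback [3] and for Bayesian networks [4].

Ito [5] sharpened the bound by subtracting the backward transfer entropy (BTE), which is the TE of the same data read in reverse. This generalized second law, Eqs. (12), (13) and (16) of Ref. [5], is the main theorem of that paper, and it allows an arbitrary time delay. Its derivation builds an auxiliary distribution on paths, checks the normalization, and rearranges the terms of the law into a Kullback–Leibler divergence. The rearrangement uses conditional independence in both directions of time, and the delayed and undelayed cases are computed separately.

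Without delay, one can instead combine the single-step bound of Ref. [6] with an additivity identity [5], which again needs the Markov property in both directions. Later work treats Markov diffusions with correlated noises [7], discrete-time Markov processes [8], and quantum feedback with restricted memory [9, 10]. Crooks and Still [11] give brief derivations of other local second laws for Markov dynamics, but their reversed TE belongs to a reversed experiment and is not BTE. For the delayed theorem, we know of no derivation other than the original one.

In this article, we obtain the theorem by adding up the changes of one conditional entropy while a record is first written and then erased. The writing half is familiar. Cao and Feito [3] computed the drop in conditional entropy caused by each new control action, and the same bookkeeping underlies the conservation law for directed information [12]. The erasing half is close in spirit to the reading of BTE as information that feedback leaves unused [5, 9]. Our contribution is to join the two halves by an order of erasure in which every term of the theorem is read off from a single move.

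The argument also bypasses a backward independence relation that is used in Ref. [5] and can fail when the delay is positive. The theorem itself is correct as stated there.

## Results

**Setting.** Let $X_k$ and $Y_k$ be the states of systems $\mathcal X$ and $\mathcal Y$ at times $k=1,\dots,N$, and write $X_{i:j}=(X_i,\dots,X_j)$. We use $\langle\cdot\rangle$ for the ensemble average, $H$ for Shannon entropy and $I$ for mutual information. Fix an integer delay $n\ge0$, and for $1\le k\le N-1$ put

$$
a_k:=\max\{k-n,\,1\},\qquad b_k:=\min\{k+n+1,\,N\}.
$$

The initial distribution $p(x_1,y_1)$ is arbitrary. The dynamics are those of Ref. [5]:

$$
p(x_{k+1},y_{k+1}\mid x_{1:k},y_{1:k})
=P_k(x_{k+1}\mid x_k,y_{a_k})\,R_k(y_{k+1}\mid y_k,x_{a_k}),\tag{1}
$$

where $P_k$ and $R_k$ are transition probabilities that may vary with $k$.

**Transfer entropy.** The TE of step $k$, and its sum including the initial correlation, are

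$$
T_k:=I(X_{a_k};Y_{k+1}\mid Y_{1:k}),\qquad
I^n(X\to Y):=I(X_1;Y_1)+\sum_{k=1}^{N-1}T_k.\tag{2}
$$

**Backward transfer entropy.** Apply Eq. (2) to the reversed series $X^\dagger_j=X_{N+1-j}$ and $Y^\dagger_j=Y_{N+1-j}$, and label step $j$ by $k=N-j$. This gives

$$
T_k^\dagger:=I(X_{b_k};Y_k\mid Y_{k+1:N}),\qquad
I^n(X^\dagger\to Y^\dagger):=I(X_N;Y_N)+\sum_{k=1}^{N-1}T_k^\dagger.\tag{3}
$$

The sums in Eqs. (2) and (3) are exactly those in Eqs. (14) and (15) of Ref. [5].

**Thermodynamics of information.** Let $Q_k(x_k\mid x_{k+1},y_{a_k})$ be the backward transition probability of $\mathcal X$. We assume only that it is a probability distribution in $x_k$. The entropy change of the bath, and the mean entropy change of system and bath together, are

$$
\Delta s_{\mathcal B}:=\sum_{k=1}^{N-1}\ln\frac{P_k}{Q_k},\qquad
\Delta S_{\mathcal{XB}}:=H(X_N)-H(X_1)+\langle\Delta s_{\mathcal B}\rangle.\tag{4}
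$$

**Theorem** (Ito [5]). *For the dynamics (1) on finite state spaces, with any delay $n\ge0$,*

$$
-\Delta S_{\mathcal{XB}}\;\le\;I^n(X\to Y)-I^n(X^\dagger\to Y^\dagger)\;\le\;I^n(X\to Y).\tag{5}
$$

*The same holds for countable state spaces and for densities, provided that the entropies, informations and averages in Eqs. (2)–(4) are finite.*

The full proof for finite state spaces is in Method. Supplementary note 1 applies the same moves to a single trajectory, which covers the other state spaces.

## Discussion

The proof shows why TE and BTE enter with opposite signs. Writing a state of $\mathcal Y$ lowers the uncertainty about the recorded states of $\mathcal X$ by a TE, and erasing one raises it by a BTE. It also explains the index $b_k$. We keep $Y_k$ as long as the backward transition probabilities can refer to it, and by then the oldest state of $\mathcal X$ left in the record is $X_{b_k}$.

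Several steps of the derivation in Ref. [5] disappear: the auxiliary path distribution, its normalization, the rearrangement of products, the backward independence relations, and the distinction between $n=0$ and $n\ge1$. Gibbs' inequality is applied to one state at a time. Even for $n=0$ the proof needs less than the single-step route, because no additivity identity is required. Supplementary note 3 shows that the backward independence relations are not always true.

Small changes in the bookkeeping give related bounds. If no state of $\mathcal Y$ is erased, the last record has conditional entropy $H(X_N\mid Y_{1:N})$, and we recover the bound $-\Delta S_{\mathcal{XB}}\le I^n(X\to Y)-I(X_N;Y_{1:N})$ of Ref. [4]. If $R_k$ has its own delay $n'$, only the writing of $Y_{k+1}$ is affected, and the bound becomes $I^{n'}(X\to Y)-I^n(X^\dagger\to Y^\dagger)$. Thus TE carries the delay of the measurement, and BTE carries the delay of the feedback.

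## Method

**Proof of inequality (5).** We use the nonnegativity of conditional mutual information and two other textbook facts [13]. The first is the chain rule, in the forms

$$
H(A,Z\mid B)=H(A\mid B)+H(Z\mid A,B),\qquad
H(A\mid B,Z)=H(A\mid B)-I(A;Z\mid B).\tag{6}
$$

The second is Gibbs' inequality: $-H(Z\mid W)\ge\langle\ln q(Z\mid W)\rangle$ for every conditional distribution $q$. If some $Q_k$ vanishes with positive probability, then $\Delta S_{\mathcal{XB}}=+\infty$ and the first inequality in (5) is trivial, so we exclude this case.

A *record* consists of a list $A$ of states of $\mathcal X$ and a list $B$ of states of $\mathcal Y$. We follow the quantity

$$
U:=H(A\mid B).
$$

Equation (6) gives its change $\Delta U$ when one state is added or removed.

*Writing.* Start from the record $(X_1,Y_1)$. For $k=1,\dots,N-1$, write $X_{k+1}$ and then $Y_{k+1}$. By Eq. (1), the law of the new state given everything written before it is $P_k$ or $R_k$, respectively, and $R_k$ involves no state of $\mathcal X$ other than $X_{a_k}$. Hence

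$$
\text{write }X_{k+1}:\qquad \Delta U=H(X_{k+1}\mid X_{1:k},Y_{1:k})=-\langle\ln P_k\rangle,\tag{7}
$$

$$
\text{write }Y_{k+1}:\qquad \Delta U=-I(X_{1:k+1};Y_{k+1}\mid Y_{1:k})=-T_k.\tag{8}
$$

*Erasing.* Once the record is complete, start a new clock. For $k=1,\dots,N-1$, erase $X_k$ at time $k$ and $Y_k$ at time $k+n+\tfrac12$. Erasing $X_k$ leaves $(X_{k+1:N},Y_{a_k:N})$, and erasing $Y_k$ leaves $(X_{b_k:N},Y_{k+1:N})$. Hence

$$
\text{erase }X_k:\qquad \Delta U=-H(X_k\mid X_{k+1:N},Y_{a_k:N})\ge\langle\ln Q_k\rangle,\tag{9}
$$

$$
\text{erase }Y_k:\qquad \Delta U=I(X_{b_k:N};Y_k\mid Y_{k+1:N})\ge T_k^\dagger.\tag{10}
$$

Inequality (9) is Gibbs' inequality, since the conditions $X_{k+1}$ and $Y_{a_k}$ of $Q_k$ are still in the record. Inequality (10) holds because $X_{b_k:N}$ contains $X_{b_k}$.

*Summing.* The last record is $(X_N,Y_N)$, so adding all the changes gives

$$
H(X_N\mid Y_N)-H(X_1\mid Y_1)\ \ge\ -\langle\Delta s_{\mathcal B}\rangle-\sum_{k=1}^{N-1}T_k+\sum_{k=1}^{N-1}T_k^\dagger.
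$$

Since $H(X_k\mid Y_k)=H(X_k)-I(X_k;Y_k)$, this is the first inequality in (5). The second holds because every term in Eq. (3) is nonnegative. ∎

## Supplementary Information

**Supplementary note 1 | Infinite state spaces and the fluctuation theorem.**

On an infinite state space, $U$ may be infinite even when all terms of (5) are finite. We therefore follow $u:=-\ln p(A\mid B)$, which is finite almost surely, and average only at the end. Let $i_k$, $t_k$ and $t_k^\dagger$ be the logarithmic ratios whose averages define $I(X_k;Y_k)$, $T_k$ and $T_k^\dagger$.

By Bayes' rule and Eq. (1), the moves (7)–(10) change $u$ by $-\ln P_k$, $-t_k$, $\ln Q_k+\alpha_k$ and $t_k^\dagger+\beta_k$, respectively, where

$$
\alpha_k:=\ln\frac{p(x_k\mid x_{k+1:N},y_{a_k:N})}{Q_k},\qquad
\beta_k:=\ln\frac{p(y_k\mid x_{b_k:N},y_{k+1:N})}{p(y_k\mid x_{b_k},y_{k+1:N})}.
$$

Adding the changes gives, almost surely,

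$$
\sigma:=\Delta s_{\mathcal B}+\ln\frac{p(x_1)}{p(x_N)}+i_1-i_N+\sum_{k=1}^{N-1}(t_k-t_k^\dagger)=\sum_{k=1}^{N-1}(\alpha_k+\beta_k).\tag{S1}
$$

Each $\langle\alpha_k\rangle$ and $\langle\beta_k\rangle$ is a conditional relative entropy, so it lies in $[0,\infty]$. Under the finiteness assumption of the theorem, we obtain

$$
\Delta S_{\mathcal{XB}}+I^n(X\to Y)-I^n(X^\dagger\to Y^\dagger)=\langle\sigma\rangle\ge0.
$$

This proves (5) for countable state spaces and for densities.

An integral fluctuation theorem follows as well. By the chain rule in the order of erasure, the path probability is $p(x_N,y_N)$ times the product of the numerators in all $\alpha_k$ and $\beta_k$. Therefore

$$
p(x_{1:N},y_{1:N})\,e^{-\sigma}=p(x_N,y_N)\prod_{k=1}^{N-1}Q_k\;p(y_k\mid x_{b_k},y_{k+1:N}).\tag{S2}
$$

Sum or integrate the right side in the order of erasure. When its turn comes, each variable occurs only in its own normalized factor. Hence $\langle e^{-\sigma}\rangle=1$ if every path has positive probability or density.

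**Supplementary note 2 | The condition for equality.**

We assume that the terms of (5) are finite, and first show that $\beta_k=0$ almost surely. This is trivial if $b_k=N$. Otherwise put $b=b_k=k+n+1$. In the path probability given by Eq. (1), the factors containing any of $x_{b+1:N}$ are $P_j$ with $j\ge b$ and $R_j$ with $a_j>b$. They depend only on $x_{b:N}$ and $y_{k+1:N}$, because $a_j\ge k+1$ for $j\ge b$. Thus $X_{b+1:N}$ is independent of $Y_k$ given $(X_b,Y_{k+1:N})$, which is the claim.

So (10) is an equality, and $\langle\sigma\rangle=\sum_k\langle\alpha_k\rangle$. The first inequality in (5) is therefore an equality if and only if, for every $k$,

$$
Q_k(x_k\mid x_{k+1},y_{a_k})=p(x_k\mid x_{k+1:N},y_{a_k:N})\quad\text{almost surely.}
$$

For $n=0$, the Markov property reduces the right side to $p(x_k\mid x_{k+1},y_k,y_{k+1})$, which gives the condition found in Ref. [5].

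Equality in (10) also gives $T_k^\dagger\ge I(X_N;Y_k\mid Y_{k+1:N})$, and hence $I^n(X^\dagger\to Y^\dagger)\ge I(X_N;Y_{1:N})$. This recovers Ito's observation that (5) is at least as tight as the bound of Ref. [4].

**Supplementary note 3 | Comparison with the derivation in Ref. [5].**

We take finite state spaces. In our notation, Supplementary note 1 of Ref. [5] uses the relation

$$
p(y_k\mid x_{b_k},y_{k+1:N})=p(y_k\mid x_{b_k},y_{k+1})\tag{S3}
$$

to identify $\langle\sigma\rangle$ with $D_{\rm KL}(p\,\|\,\tilde\rho)$, where $\tilde\rho=p(x_N,y_N)\prod_kQ_k\,p(y_k\mid x_{b_k},y_{k+1})$. The relation holds for $n=0$, but it can fail with delay.

For example, take $N=3$ and $n=1$. Let $X_1,X_2,X_3,Y_1$ be independent fair bits, and let $Y_{k+1}=Y_k\oplus X_{a_k}$, with addition modulo 2. These dynamics have the form (1), with $Y_2=Y_1\oplus X_1$ and $Y_3=Y_2\oplus X_1=Y_1$. For $k=1$, the left side of Eq. (S3) equals $1$ on every realized path, while the right side equals $1/2$.

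In general, comparing $\tilde\rho$ with Eq. (S2) gives

$$
D_{\rm KL}(p\,\|\,\tilde\rho)=\langle\sigma\rangle+\sum_{k=1}^{N-2}I(Y_k;Y_{k+2:N}\mid X_{b_k},Y_{k+1}).
$$

In the example with $Q_k=1/2$, the divergence is $2\ln2$ and $\langle\sigma\rangle=\ln2$. For positive delay, the nonnegativity of this divergence therefore yields a bound that can be strictly weaker than (5). The original derivation can be repaired by replacing $\tilde\rho$ with the right side of Eq. (S2). The proof in Method needs neither distribution.
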